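\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Pry}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\st}{\mathfrak{str}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\fix}{fix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{On unbiased estimation for correlated Bernoulli\\ random graphs whose alignment is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
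In the correlated Bernoulli random graph model on $n$ vertices, with $N=\binom n2$, the
functions of the parameters that have unbiased estimators form a space of dimension $3^N$.
This presumes that the alignment between the two graphs is known. We ask which of these
functions still have unbiased estimators when it is not. We prove that only a fraction
$e^{-\Theta(n)}$ of the dimensions is lost, and that there is a sharp transition when the
functions are sorted by polynomial degree. Below degree $\log_2 n!-O(\log^2 n)$, the unaligned
second graph adds asymptotically nothing to the dimension obtained from the first graph alone.
Above degree $\log_2 n!+O(\log^2 n)$, it adds asymptotically as much as an aligned graph does.
Both ends of the transition are located to within a bounded number of degrees. We also show that
the expected alignment strength remains estimable, that expected numbers of common copies of a
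fixed graph with two or more edges do not, and we find the unique minimax unbiased estimator of
the expected number of disagreements.\\

\noindent {\bf Keywords:} unbiased estimation, balancing, shuffled graphs, alignment strength,
graph matching, sharp threshold.
\end{abstract}

\section{Overview}

Two networks on the same individuals often come without the correspondence between their
vertices. The usual response is graph matching: estimate the correspondence, and then proceed as
though it were known. When the correlation is weak, no method recovers the correspondence
\cite{CK,WXY}, and an estimated one can make unrelated graphs look similar \cite{Phantom}.

Fishkind, Athreya, Meng, Lyzinski and Priebe \cite{FAMLP} settled the theory of unbiased estimation
for correlated Bernoulli random graphs with a known alignment. They showed that the disagreement
vector is complete and sufficient, and that two statistics have the same expectation exactly when
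they agree after an averaging operation called balancing. The disagreement vector cannot be
computed without the alignment, so we ask: {\em which functions of the parameters can be estimated
without bias when the alignment is unknown?} Our answer has two parts.

{\bf The first group of results} measures the space of these functions. It has all but an
exponentially small fraction of the original $3^N$ dimensions (Theorem \ref{thm:total}). Our main
result, Theorem \ref{thm:main}, finds its dimension degree by degree, and exhibits an
all-or-nothing transition near degree $\log_2 n!$. Theorem \ref{thm:price} shows that, for two
independent uniformly random graphs, losing the alignment multiplies the least possible variance
by about $n!$ in almost all of the dimensions.

{\bf The second group of results} concerns particular measures of similarity. The expected number
of disagreements and the expected alignment strength can be estimated without bias from the two
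edge counts alone (Theorem \ref{thm:table}). The expected number of common triangles, or of common
copies of any fixed graph with at least two edges, has no unbiased estimator (Theorem \ref{thm:sub}).

The closest earlier work on shuffled vertex labels measures the loss of mutual information
\cite{Lyz} and of testing power \cite{SL}. Products of subgraph counts, which need no alignment,
have been used to detect correlation between Erd\H{o}s--R\'enyi graphs \cite{MWXY}. We know of no
earlier treatment of our question, but two combinatorial results are related. Thi\'ery
\cite{Thiery} found that the polynomials counting simple subgraphs need not generate all polynomial
invariants of weighted graphs, and Theorem \ref{thm:sub} is an obstruction of this kind. The number
$\log_2 n!$ also appears in M\"uller's theorem \cite{Muller} that a graph with more than
$1+\log_2 n!$ edges is edge reconstructible. Our proofs borrow the trace method for bounding rank
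(see \cite{Alon}), orbit counting in the manner of \cite{Wright}, and the comparison of long edge
cycles with cycles of length two from \cite{CK,WXY}.

Section \ref{sec:model} gives the model and notation, Section \ref{sec:results} states the results,
and Section \ref{sec:pf} proves them.

\section{Correlated Bernoulli Random Graphs without the Alignment \label{sec:model}}

Fix $n\ge 3$ vertices and let $N=\binom n2$. A graph $x$ is identified both with its edge set and
with its adjacency vector in $\{0,1\}^N$, and $|x|$ is its number of edges. A permutation $\pi$ of
the vertices acts on the vertex pairs $e$, and hence on graphs. The sample space $\x$ consists of
all ordered pairs of graphs. Logarithms are natural unless a base is shown.

\begin{definition} ({\bf The model})
The parameter $\theta$ lists numbers $p_e,\varrho_e\in[0,1]$ for each vertex pair $e$. The random
vectors $(X_e,Y_e)$ are independent over $e$. Both $X_e$ and $Y_e$ are Bernoulli$(p_e)$, and
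$\e(X_eY_e)=q_e:=p_e^2+\varrho_ep_e(1-p_e)$. We observe $(X,\pi Y)$, where the permutation $\pi$
is unknown.
\end{definition}

\begin{definition}
A statistic $T:\x\to\R$ is {\em alignment-free} if $T(x,\pi y)=T(x,y)$ for all $x,y,\pi$.
\end{definition}

If $T(X,\pi Y)$ is unbiased for $g(\theta)$ whatever $\pi$ may be, then its average over all $\pi$
is alignment-free and unbiased, and has no greater worst-case variance. We therefore consider only
alignment-free estimators. Let $\theta_0$ be the parameter with all $p_e=\frac12$ and all
$\varrho_e=0$; under $\theta_0$, the pair $(X,Y)$ is uniform on $\x$.

\subsection{Important statistics and spaces of functions}

The {\em disagreement class} of $(x,y)$ is the set of $(x',y')\in\x$ with $x'+y'=x+y$ in
$\{0,1,2\}^N$. {\em Balancing} replaces a statistic $S$ by its average $\overline S$ over each class,
and $S$ is {\em balanced} if $S=\overline S$. It is proved in \cite{FAMLP} that
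\begin{equation}\label{eq:source}
\e(S)=\e(T)\ \mbox{ for all }\theta \quad\mbox{if and only if}\quad \overline S=\overline T,
\end{equation}
and that $\overline S$ is the UMVU estimator of $\e(S)$ when the alignment is known.
The number of disagreements $\Delta:=\sum_e(X_e-Y_e)^2$ is balanced. The {\em alignment strength}
of \cite{TotCor} is
\[
\st:=1-\frac{\Delta}{|X|+|Y|-2|X||Y|/N},
\]
with any convention when the denominator is zero.

Every statistic has a unique expansion $T=\sum_{(a,b)\in\x}c(a,b)X^aY^b$, where
$X^a:=\prod_{e\in a}X_e$. It is alignment-free exactly when $c(a,\pi b)=c(a,b)$ for all $a,b,\pi$.
We have $\e(X^aY^b)=m_{a+b}$, where
\[
m_J:=\prod_{e:J_e=1}p_e\prod_{e:J_e=2}q_e\qquad\mbox{for }J\in\{0,1,2\}^N .
\]
When all $\varrho_e=0$, the $m_J$ are distinct monomials in the $p_e$. So they are linearly
independent, and we call $\sum_eJ_e$ the {\em degree} of $m_J$.

\begin{definition}
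Let $\UU$ be the space of expectations of all statistics, and $\VV\subseteq\UU$ the space of
expectations of alignment-free statistics. Let $\UU_k$ be the span of the $m_J$ of degree $k$, and
let $\VV_k:=\VV\cap\UU_k$. Write $U_k:=\dim\UU_k$ and $V_k:=\dim\VV_k$.
\end{definition}

Thus $\dim\UU=3^N$ and $\sum_kU_kz^k=(1+z+z^2)^N$. The homogeneous parts of an alignment-free
statistic are alignment-free, so $\VV$ is the direct sum of the $\VV_k$. Statistics of $X$ alone
give $\binom Nk$ dimensions in degree $k$, and therefore
\[
\binom Nk\ \le\ V_k\ \le\ U_k .
\]
Complementing $a$ and $b$ shows that $U_k=U_{2N-k}$ and $V_k=V_{2N-k}$, so it is enough to treat
$k\le N$.

\section{The Results \label{sec:results}}

It may not be obvious that an unaligned second graph is of any use, so we start with an example.

\begin{example}\label{ex:first}
The differences $X_e-Y_e$ are independent with mean zero. Hence $(|X|-|Y|)^2$ is an alignment-free
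unbiased estimator of $\e(\Delta)$. Similarly, $X_e(1+|Y|-|X|)$ is an alignment-free unbiased
estimator of $q_e$, although we do not know which pair of the second graph corresponds to $e$.
\end{example}

In fact nearly all of the dimensions survive.

\begin{theorem}\label{thm:total}
There is an absolute constant $C$ such that, for all $n\ge3$,
\[
\Big(\frac7{27}\Big)^n\ \le\ 1-\frac{\dim\VV}{3^N}\ \le\ Cn^4\Big(\frac7{12}\Big)^n .
\]
\end{theorem}

Theorem \ref{thm:total} is proved in Section \ref{sec:total}. The picture in low degrees is very
different. Define
\[
\Lambda:=\frac{(\log_2n!)^2}{4N\log2},\qquad k_0:=\log_2n!-\Lambda,\qquad
k_1:=\log_2n!+3\Lambda,\qquad R_k:=\frac1{n!}\binom{2N}k .
\]
Note that $\Lambda=\Theta(\log^2n)$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $n\to\infty$, and let $k=k(n)$ satisfy $0\le k\le N$.\\
{\bf a)} If $k-k_0\to-\infty$, then $V_k\sim\binom Nk$.\\
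{\bf b)} If $k-k_0\to\infty$ and $k-k_1\to-\infty$, then $V_k\sim R_k$.\\
{\bf c)} If $k-k_1\to t\in\R$, then $\frac{2^t}{1+2^t}-o(1)\le V_k/U_k\le 2^t+o(1)$.\\
{\bf d)} If $k-k_1\to\infty$, then $V_k\sim U_k$.\\
In particular, if $k/n\to\infty$, then $V_k/U_k$ tends to $0$ when $k-k_1\to-\infty$, and tends to
$1$ when $k-k_1\to\infty$.
\end{theorem}

Theorem \ref{thm:main} is proved in Section \ref{sec:main}. The upper bounds count the
alignment-free statistics. The substance of the theorem is that this count is attained: from
degree $k_0$ on, their expectations are essentially as independent as the size of $\UU_k$ permits.

\begin{remark}
Theorems \ref{thm:total} and \ref{thm:main} are statements about dimension, and they do not place
any particular function in $\VV$. In terms of balancing, Theorem \ref{thm:total} says that there is a
fixed family of all but a fraction $e^{-\Theta(n)}$ of the disagreement classes on which the values
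of $\overline T$ can be prescribed arbitrarily, with $T$ alignment-free.
\end{remark}

Unbiasedness usually comes at a high price in variance.

\begin{theorem}\label{thm:price}
There is a space $\mathcal W$ of balanced statistics, of dimension $(1-o(1))3^N$, with the following
property. For every $S\in\mathcal W$ we have $\e(S)\in\VV$, and the least variance at $\theta_0$ of
an alignment-free unbiased estimator of $\e(S)$ is $(1+O(1/n))\,n!\,\Var_{\theta_0}(S)$, uniformly
in $S$.
\end{theorem}

Theorem \ref{thm:price} is proved in Section \ref{sec:price}. We turn to the second group of results.

\begin{theorem}\label{thm:table}
{\bf a)} If $S$ is any function of $(|X|,|Y|,\Delta)$, such as $\st$, then some function of
$(|X|,|Y|)$ is an unbiased estimator of $\e(S)$.\\
{\bf b)} Among alignment-free unbiased estimators of $\e(\Delta)$, the statistic $(|X|-|Y|)^2$ is
the unique minimizer of $\max_\theta\Var_\theta$. Its maximum variance is $N(2N-1)/4$, which is $2N-1$
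times that of $\Delta$.
\end{theorem}

\begin{theorem}\label{thm:sub}
Fix a graph $F$ with at least two edges and no isolated vertices. For all large $n$, the expected
number of copies of $F$ in $X\cap Y$ has no alignment-free unbiased estimator.
\end{theorem}

Theorems \ref{thm:table} and \ref{thm:sub} are proved in Sections \ref{sec:table} and \ref{sec:sub}.

\section{Proof of the Results in Section \ref{sec:results} \label{sec:pf}}

We first express $V_k$ as the rank of a matrix. A simple estimate of this matrix gives Theorems
\ref{thm:total} and \ref{thm:price}, and a finer one gives Theorem \ref{thm:main}.

\subsection{Preliminaries \label{sec:prelim}}

Give each pair $e$ two {\em slots}, $(e,1)$ and $(e,2)$. A point $\omega=(a,b)\in\x$ is then a set of
slots, with $a$ in the first slots and $b$ in the second. Let $\x_k$ consist of the sets of size $k$.
A vertex permutation $\pi$ acts on slots by fixing $(e,1)$ and sending $(e,2)$ to $(\pi e,2)$. We
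also write $\pi$ for the resulting permutation matrix on $\R^{\x}$.

Let $\A:=\sum_\pi\pi$. Then $\A/n!$ is the orthogonal projection onto the alignment-free vectors.
Let $\B$ be the matrix of balancing, which is also an orthogonal projection. A {\em random swap} $s$
exchanges the two slots of each pair according to independent fair coins, and
\[
\B(\omega,\omega')=\Pry(s\omega=\omega').
\]
All of these matrices preserve each $\R^{\x_k}$. We write $\|\cdot\|_k$ for the Frobenius norm of the
restriction to $\R^{\x_k}$, and $\|\cdot\|$ for the Frobenius norm on $\R^{\x}$.

The coefficient of $m_J$ in $\e(\sum c(a,b)X^aY^b)$ is the sum of $c$ over the class $a+b=J$. Hence
\begin{equation}\label{eq:rank}
V_k\ \mbox{ is the rank of }\ \B\A\ \mbox{ on }\ \R^{\x_k}.
\end{equation}
Since $\A^2=n!\A$, this is also the rank there of
$\G:=\B\A\B=\B+\sum_{\pi\ne\id}\B\pi\B$. A balanced null vector of $\G$ is an eigenvector of $\G-\B$
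with eigenvalue $-1$. Therefore
\begin{equation}\label{eq:null}
\sqrt{U_k-V_k}\ \le\ \|\G-\B\|_k\ \le\ \sum_{\pi\ne\id}\|\B\pi\B\|_k ,
\end{equation}
and the same holds for $3^N-\dim\VV$ with the norm $\|\cdot\|$.

At most $n^d$ permutations move exactly $d$ vertices. Each of them moves at least
$d(n-d)+\binom d2-\frac d2=d(n-1-\frac d2)\ge d(n-2)/2$ pairs.

\begin{lemma}\label{lem:transfer}
If $\pi$ moves $m$ pairs and $z>0$, then
\[
\sum_kz^k\|\B\pi\B\|_k^2\le(1+z+z^2)^N\,r(z)^{m/2},\qquad
r(z):=1-\frac{z+\frac74z^2+z^3}{(1+z+z^2)^2}.
\]
\end{lemma}

\begin{proof}
The left side equals
$\sum_{\omega,\omega'}z^{(|\omega|+|\omega'|)/2}\,\B(\omega,\omega')\B(\pi\omega,\pi\omega')$.
Join each slot $(e,2)$ by {\em links} to $(e,1)$ and to $(\pi e,1)$. A cycle of $l$ pairs under $\pi$
becomes a cycle of $2l$ links. Give each slot the state $00$, $11$, $01$ or $10$ that records its
membership in $\omega$ and $\omega'$. The summand is the product over all links of the entry of
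\[
K=\begin{bmatrix}1&\sqrt z/2\\ \sqrt z/2&z\end{bmatrix}\oplus
\begin{bmatrix}0&\sqrt z/2\\ \sqrt z/2&0\end{bmatrix}
\]
indexed by the states of the two ends. So a cycle of $l$ pairs contributes the factor $\tr K^{2l}$.
We have $\tr K^2=1+z+z^2$ and $\tr K^4=1+z+\frac54z^2+z^3+z^4=r(z)(\tr K^2)^2$. Since $K$ is
symmetric, $\tr K^{2l}\le(\tr K^4)^{l/2}$ for $l\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:total} \label{sec:total}}

Since $r(1)=7/12$, Lemma \ref{lem:transfer} gives
\begin{equation}\label{eq:frob}
3^{-N/2}\|\G-\B\|\le\sum_{d=2}^nn^d\Big(\frac7{12}\Big)^{d(n-1-d/2)/4}
=O\Big(n^2\Big(\frac7{12}\Big)^{n/2}\Big).
\end{equation}
Indeed, the terms with $d\le4$ are of at most this order, and the others are bounded by the geometric
series $\sum_{d\ge5}(n(7/12)^{(n-2)/4})^d$. The upper bound now follows from (\ref{eq:null}).

For the lower bound, note that $3^N-\dim\VV$ is the dimension of the space of balanced $\nu$ with
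$\A\nu=0$. Fix a set $Z$ of three vertices, and consider products $\nu=\nu_1\nu_2\nu_3$ of the
following balanced functions.
\begin{itemize}
\item If the values of $x+y$ on the three pairs inside $Z$ are a permutation of $(0,1,2)$, then
$\nu_1(x,y)$ is the sign of that permutation. Otherwise it is $0$.
\item Choose $h_v\in\{0,\ldots,6\}$ for each vertex $v\notin Z$. Then $\nu_2$ indicates that, for every
such $v$, the two graphs together have $h_v$ edges from $v$ to $Z$.
\item $\nu_3$ indicates a chosen disagreement class on the pairs disjoint from $Z$.
\end{itemize}
Permuting $Z$ in the second graph does not change $\nu_2$ or $\nu_3$. The sum of $\nu_1(x,\pi y)$
over these six permutations is zero. To see this, note that nonzero terms occur only if one graph
has one edge inside $Z$ and the other has two. In that case exactly two of the three positions of
$y$ give nonzero terms, and they have opposite signs. Hence $\A\nu=0$.

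These vectors have disjoint supports, and there are
$7^{n-3}3^{\binom{n-3}2}=\frac1{27}(\frac7{27})^{n-3}3^N\ge(\frac7{27})^n3^N$ of them. $\qed$

\subsection{Proof of Theorem \ref{thm:price} \label{sec:price}}

Let $\mathcal W$ be spanned by the balanced eigenvectors of $\G$ whose eigenvalues are within $1/n$
of $1$. At most $n^2\|\G-\B\|^2$ dimensions are left out, which is $o(3^N)$ by (\ref{eq:frob}). The
constants have eigenvalue $n!$, so every $S\in\mathcal W$ has mean zero at $\theta_0$.

For $S\in\mathcal W$, take $S'\in\mathcal W$ with $\G S'=S$ and put $T:=\A S'$. Then $T$ is
alignment-free and $\B T=S$, so $T$ is unbiased for $\e(S)$. By (\ref{eq:source}), any other such
estimator is $T+D$, where $\A D=n!D$ and $\B D=0$. Since
$\langle T,D\rangle=n!\langle S',D\rangle=0$, the estimator $T$ has the least variance at $\theta_0$.
Finally, $\langle T,T\rangle=n!\langle S',S\rangle=(1+O(1/n))\,n!\,\langle S,S\rangle$. $\qed$

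\subsection{Proof of Theorem \ref{thm:main} \label{sec:main}}

Degrees $k\ge100n\log n$ are covered by Lemma \ref{lem:transfer}. For the others we will show,
uniformly in $k$, that
\begin{align}
V_k&\le(1+o(1))\left(\binom Nk+R_k\right)&&\mbox{if }\ 0\le k\le100n\log n,\label{eq:upper}\\
V_k&\ge(1-o(1))\,\frac{U_kR_k}{U_k+R_k}&&\mbox{if }\ k_0\le k\le100n\log n.\label{eq:lower}
\end{align}

\subsubsection{The large degrees \label{sec:large}}

Suppose $100n\log n\le k\le N$, and put $z:=U_{k-1}/U_k$. The sequence $U_0,\ldots,U_{2N}$ is
symmetric, and it is log-concave because it is a convolution of log-concave sequences. So $z\le1$,
and $U_kz^k$ is the largest of the $2N+1\le n^2$ terms of $(1+z+z^2)^N$.

A vector $J$ of degree $k$ can be decreased in at least $k/2$ coordinates, and one of degree $k-1$ can
be increased in at most $N$. Hence $z\ge k/(2N)$. Also $r(z)\le1-z/3$. If $\pi$ moves $d$ vertices and
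$m\ge d(n-1)/4$ pairs, then Lemma \ref{lem:transfer} gives
\[
\|\B\pi\B\|_k^2\le n^2U_ke^{-zm/6}\le n^2U_ke^{-kd/(24n)}\le n^{2-4d}U_k .
\]
By (\ref{eq:null}), $\sqrt{1-V_k/U_k}\le\sum_{d\ge2}n^{1-d}=o(1)$.

\subsubsection{Estimates for the remaining degrees}

From now on $n$ is large and $k\le100n\log n$. Put $\eta:=10^{-3}$ and $\lambda:=k^2/N=O(\log^2n)$.
The symbol $\epsilon$ denotes a positive quantity that depends only on $n$, tends to zero, and may
change from line to line. Note that $k^3/N^2\le\epsilon$ and $nk^2/N^2\le\epsilon$.

Uniformly for $f\ge N/5$ we have $\binom fk\sim\frac{f^k}{k!}e^{-k^2/(2f)}$. This gives the first two
of the estimates
\begin{equation}\label{eq:asym}
\binom Nk\sim\frac{N^k}{k!}e^{-\lambda/2},\qquad
\binom{2N}k\sim\frac{(2N)^k}{k!}e^{-\lambda/4},\qquad
U_k\sim\frac{N^k}{k!}e^{\lambda/2}\ \ \mbox{ if }k\ge n.
\end{equation}
For the third, sort the vectors $J$ by their number $i$ of twos:
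\[
U_k\Big/\binom Nk=\sum_i\frac{k(k-1)\cdots(k-2i+1)}{i!\,(N-k+1)\cdots(N-k+i)} .
\]
The sum is at most $e^{k^2/(N-k)}\sim e^\lambda$. Its terms with $i\le\log^3n$ are uniformly
$(1+o(1))\lambda^i/i!$, and these add up to $(1+o(1))e^\lambda$.

For a permutation $g$ of the slots, let $\fix_k(g)$ be the number of $\omega\in\x_k$ with
$g\omega=\omega$.

\begin{lemma}\label{lem:fix}
If $g$ has $f_1\ge N/5$ fixed slots and $f_2$ cycles of length two, then
\[
\fix_k(g)\le\binom{f_1}k\exp\Big(f_2\frac{k^2}{f_1^2}+\epsilon\Big).
\]
\end{lemma}

\begin{proof}
Put $z:=k/(f_1-k)$. An invariant set consists of nontrivial cycles of some total length $h$, together
with $k-h$ fixed slots. Since $\binom{f_1}{k-h}\le z^h\binom{f_1}k$, the count is at most
$\binom{f_1}k\prod(1+z^l)$, where $l$ runs over the lengths of the nontrivial cycles. The product is at
most $\exp(f_2z^2+Nz^3)$, and this exponent is $f_2k^2/f_1^2+O(k^3/N^2)$.
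\end{proof}

For a vertex permutation $\pi$, let $j=j(\pi)$ be its number of fixed vertices and $i=i(\pi)$ its
number of cycles of length two. Then $\pi$ fixes $\binom j2+i$ pairs, and $\pi^2$ fixes at most
$\binom{j+2i}2+\frac n2=O(n(i+j+1))$ pairs.

\begin{lemma}\label{lem:perm}
We have $\displaystyle\frac1{n!}\sum_{\pi:\,j\le\eta n}\exp\big(kj^2/N+\epsilon(i+j+1)\big)\le1+o(1)$.
\end{lemma}

\begin{proof}
The proportion of permutations with given $i$ and $j$ is at most $1/(i!j!)$. For $1\le j\le\eta n$ we
have $kj/N\le201\,j(\log n)/n\le201+\frac12\log j$, as is seen by treating $j\le n/\log n$ and
$j>n/\log n$ separately. So the exponential is at most $C^{i+j+1}j^{j/2}$ for a constant $C$, and this is
summable against $1/(i!j!)$. For fixed $i$ and $j$ the exponential tends to $1$. Apply dominated
convergence to its excess over $1$.
\end{proof}

\begin{lemma}\label{lem:ineq}
If $0\le v\le u\le1$, then $1+u^2+2v^2\le2^{u+v}$, with equality only when $u,v\in\{0,1\}$.
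\end{lemma}

\begin{proof}
Since $4\log^22<2$, the right side minus the left is strictly concave in $u$. So it suffices to treat
$u=1$ and $u=v$. At $u=1$ the difference is $2(2^v-1-v^2)$, which is strictly concave and vanishes at
$v=0,1$. At $u=v$ it is $h(v):=4^v-1-3v^2$. As $h'''>0$, the function $h$ has at most three real zeros.
Two of them are $0$ and $1$. Because $h'(1)<0$ and $h(v)\to\infty$, the third exceeds $1$, and $h>0$ on
$(0,1)$.
\end{proof}

\subsubsection{Proof of the upper bound (\ref{eq:upper})}

By (\ref{eq:rank}), $V_k$ is at most the rank of $\A$ on $\R^{\x_k}$, which is
$\frac1{n!}\sum_\pi\fix_k(\pi)$. Write $k=\gamma n\log n$ and $j=un$. We split the sum into three
parts, and apply Lemma \ref{lem:fix} with $f_1=N+\binom j2+i$.

First, if $u\le\eta$, then $\fix_k(\pi)\le\binom Nk\exp(kj^2/N+\epsilon(i+j+1))$. By Lemma
\ref{lem:perm} these permutations contribute at most $(1+o(1))\binom Nk$.

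Second, suppose $\gamma\ge1.2$ and $u\ge1-\eta$. The identity contributes $R_k$. If $\pi$ moves
$d\ge2$ vertices, then $f_1\le2N-(1-\eta)dn$ and $f_2\le dn$. Hence
\[
\fix_k(\pi)\le\binom{2N}k\Big(\frac{f_1}{2N}\Big)^ke^{\epsilon d}\le\binom{2N}kn^{-1.1d},
\]
and these permutations contribute $o(R_k)$.

Third, each remaining value of $j$ occurs for a proportion at most $1/j!$ of the permutations. It
therefore contributes at most
\[
\binom Nk\exp\Big(n\log n\,\big[\gamma\log(1+u^2)-u\big]+O(n)\Big).
\]
By (\ref{eq:asym}), $R_k$ equals this expression at $u=1$. Lemma \ref{lem:ineq} gives
$\log(1+u^2)\le u\log2$, strictly on $(0,1)$. If $\gamma<1.2$ and $u>\eta$, the bracket is at most
$-0.16\eta$. If $\gamma\ge1.2$ and $\eta<u<1-\eta$, it is at most $\max\{0,\gamma\log2-1\}-\delta$ for
an absolute constant $\delta>0$. So the third part is $o(\binom Nk+R_k)$, and (\ref{eq:upper}) follows.

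\subsubsection{Proof of the lower bound (\ref{eq:lower})}

Here $k\ge k_0$, so that $k\ge1.44\,n\log n$ and $n^n\le2^ke^{O(n)}$. All matrices now act on
$\R^{\x_k}$. By the Cauchy--Schwarz inequality, a nonzero symmetric matrix $\mathsf M$ has rank at
least $(\tr\mathsf M)^2/\tr\mathsf M^2$.

Points $(a,b)$ with $b$ nearly empty are fixed by too many permutations, so we remove them before
applying this. Let $\LL$ be the diagonal projection onto the points with $|b|\ge k/3$. It commutes with
$\A$. Hence $\mathsf M:=\B\A\LL\B$ is symmetric and has rank at most $V_k$.

On any disagreement class, $|b|$ has mean $k/2$ and variance at most $k/4$. All of our matrices have
nonnegative entries, so Chebyshev's inequality gives $\tr\mathsf M\ge\tr(\B\LL)\ge(1-9/k)U_k$. It thus
suffices to prove that
\begin{equation}\label{eq:goal}
\tr\mathsf M^2\le(1+o(1))\big(U_k+U_k^2/R_k\big).
\end{equation}
Expanding both factors $\A$ gives $\tr\mathsf M^2=\sum_{\pi,\sigma}W(\pi,\sigma)$, where
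\[
W(\pi,\sigma):=\sum_{\omega,\omega'\in\x_k}\LL(\omega,\omega)\LL(\omega',\omega')\,
\B(\omega,\omega')\,\B(\sigma\omega',\pi\omega).
\]

\medskip\noindent{\bf Two bounds for a single term.}
Let $s,s'$ be independent random swaps, and put $g:=\pi^{-1}s'\sigma s$. Then $W(\pi,\sigma)$ is the
expected number of $\omega\in\x_k$ such that $g\omega=\omega$ and both $\omega$ and $s\omega$ contain
at least $k/3$ second slots.

Let $f_1$ and $f_2$ count the fixed slots and the cycles of length two of $g$. Let $N_1,N_2,N_3$ count
the pairs $e$ with $\pi e=e$, with $\sigma e=e$, and with $\pi e=\sigma e$, respectively. A slot $\xi$
is fixed when $\sigma s\xi=s'\pi\xi$. This event depends on one coin of $s$ and one coin of $s'$, and
each coin affects two of these events. For a given pair $e$, the four possible values of $(\xi,s\xi)$
are as follows.
\[
\begin{array}{c|cccc}
\xi&(e,1)&(e,2)&(e,1)&(e,2)\\
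s\xi&(e,1)&(e,1)&(e,2)&(e,2)\\ \hline
\mbox{$\xi$ can be fixed if}&\mbox{always}&\pi e=e&\sigma e=e&\pi e=\sigma e
\end{array}
\]
When the condition in a column holds, the probability that the column occurs and $\xi$ is fixed is
$\frac14$. Define
\[
\ell:=\e(f_1)=\tfrac14(N+N_1+N_2+N_3),\qquad \ell':=\tfrac14(N+2N_1+2N_2+4N_3),
\]
\[
\beta=\beta(\pi,\sigma):=\e(f_2)-\tfrac12\e(f_1)+\tfrac12\Var(f_1)=O(N).
\]
We claim that, uniformly in $\pi$ and $\sigma$,
\begin{align}
W(\pi,\sigma)&\le\frac{\ell^k}{k!}\exp\Big(\beta\frac{k^2}{\ell^2}+\epsilon\Big),\label{eq:fine}\\
W(\pi,\sigma)&\le2^{-2k/3}\,\frac{(\ell')^k}{k!}\,e^{O(\log^2n)}.\label{eq:crude}
\end{align}

To prove (\ref{eq:fine}), use $W\le\e(\fix_k(g))$. Changing one coin multiplies $g$ by a transposition,
and so changes $f_1$ and $f_2$ by at most $2$. By the bounded differences inequality, both are within
$n^{7/4}$ of their means except with probability $e^{-\Omega(n^{3/2})}$. The exceptional event is
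negligible, because $\fix_k(g)\le8^k\ell^k/k!$ always. Off this event, put $z:=k/\ell$. Lemma
\ref{lem:fix} and the inequality $f_1^k\le\ell^ke^{z(f_1-\ell)}$ give
\[
\fix_k(g)\le\frac{\ell^k}{k!}\exp\Big(z(f_1-\ell)-\tfrac12z^2\ell+z^2\e(f_2)+\epsilon\Big).
\]
We now use the following bound from \cite[Chapter 9]{FMN}: if $m$ random variables are bounded by $1$ in
absolute value and have a dependency graph of maximum degree $D$, then the $h$th cumulant of their sum
is at most $2^{h-1}h^{h-2}m(D+1)^{h-1}$ in absolute value. It applies to $f_1$ with $m=2N$ and $D\le2$.
Summing the cumulant series gives
$\log\e(e^{z(f_1-\ell)})=\frac12z^2\Var(f_1)+O(Nz^3)$, which proves (\ref{eq:fine}).

To prove (\ref{eq:crude}), put $z:=k/\ell'$. Give the slot $\xi$ the weight $w_\xi=z,2z,2z,4z$ in the
four respective columns of the table. Every $\omega$ counted by $W$ has
$\prod_{\xi\in\omega}w_\xi\ge z^k2^{2k/3}$. Summing over invariant sets of all sizes, we get
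\[
z^k2^{2k/3}\,W\le\e\prod_{\mathrm{cycles}\ O\ \mathrm{of}\ g}\Big(1+\prod_{\xi\in O}w_\xi\Big)
\le e^{16Nz^2}\,\e\exp\Big(\sum_{\xi:\,g\xi=\xi}w_\xi\Big).
\]
The last sum has mean $z\ell'=k$, and one coin changes it by at most $8z$. By the exponential form of
the bounded differences inequality, the right side is at most $e^{k+O(Nz^2)}$. Stirling's formula then
gives (\ref{eq:crude}).

\medskip\noindent{\bf The values of $\beta$.}
If $\pi=\sigma=\id$, then $g$ is a random swap. So $\e(f_1)=\Var(f_1)=N$ and $\e(f_2)=N/2$, and
$\beta=N/2$.

If $\pi=\sigma$, consider the links from the proof of Lemma \ref{lem:transfer}. Each coin of $s$ or $s'$
decides whether $s$ or $\pi^{-1}s'\pi$ exchanges the two ends of one link; call the link open if it
does. Consider a cycle of $2l\ge6$ links. A maximal open path through $h$ slots is a single cycle of $g$
of length $h$, and if all links are open then $g$ has two cycles of length $l$. So on this cycle of
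links, $f_1$ counts isolated slots and $f_2$ counts isolated open links. Per slot, the contributions to
$\e(f_1)$, $\e(f_2)$ and $\Var(f_1)$ are $\frac14$, $\frac18$ and
$\frac3{16}+2(\frac18-\frac1{16})=\frac5{16}$. This contributes $\frac5{16}$ per pair to $\beta$.
Different cycles of links are independent, and the shorter ones come from pairs fixed by $\pi^2$. Thus
\begin{equation}\label{eq:beta}
\beta(\id,\id)=\tfrac12N,\qquad\beta(\pi,\pi)=\tfrac5{16}N+O(n(i+j+1)).
\end{equation}

Finally, changing $\pi$ and $\sigma$ at $d$ vertices changes $\beta$ by $O(dn)$. Indeed, $g$ changes at
$O(dn)$ slots, so $f_1$ and $f_2$ change by $O(dn)$. Also, only $O(dn)$ of the nonzero covariances that
make up $\Var(f_1)$ are affected.

\medskip\noindent{\bf Reduction to two regions.}
Let $x_1,x_2,x_3$ be the proportions of vertices $v$ with $\pi v=v$, with $\sigma v=v$, and with
$\pi v=\sigma v$. Let $x_0$ be the proportion satisfying all three equations. Then $N_h=x_h^2N+O(n)$ for
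$h=1,2,3$.

A vertex satisfies three, one or none of the equations. In these cases there are at most $1$, $n$ or
$n^2$ choices for $(\pi v,\sigma v)$, once we know which equations hold. So the number of
$(\pi,\sigma)$ with given proportions is at most
\[
5^nn^{n(2+x_0-x_1-x_2-x_3)}\le2^{k(2+x_0-x_1-x_2-x_3)}e^{O(n)}.
\]
By (\ref{eq:asym}), (\ref{eq:fine}) and (\ref{eq:crude}), together they contribute at most
$U_k\min\{\Psi,\Psi'\}^ke^{O(n)}$, where
\[
\Psi:=\frac{1+x_1^2+x_2^2+x_3^2}{2^{x_1+x_2+x_3-x_0}},\qquad
\Psi':=\frac{1+2x_1^2+2x_2^2+4x_3^2}{2^{2/3}\,2^{x_1+x_2+x_3-x_0}} .
\]
Consider these functions on the compact set where $0\le x_0\le x_h\le1$ for $h=1,2,3$. Apply Lemma
\ref{lem:ineq} to the two largest of $x_1,x_2,x_3$. It shows that $\Psi<1$ unless $(x_1,x_2,x_3)$ is one of
\[
(0,0,0),\quad(1,0,0),\quad(0,1,0),\quad(1,1,1),\quad(0,0,1).
\]
At the first three of these points $\Psi'\le\frac32\cdot2^{-2/3}<1$; this is the purpose of $\LL$. By
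compactness, $\min\{\Psi,\Psi'\}$ is bounded away from $1$ unless $(x_1,x_2,x_3)$ is within $\eta$, in
each coordinate, of $(1,1,1)$ or of $(0,0,1)$. There are at most $(n+1)^4$ lists of proportions, and
$k/n\to\infty$. So the terms outside these two regions contribute $o(U_k)$.

\medskip\noindent{\bf The region near $(1,1,1)$.}
We have $W(\id,\id)\le\tr\B=U_k$. For any other term, suppose that $d_1$ vertices satisfy exactly one of
the equations and $d_2$ satisfy none. Then $d:=d_1+d_2$ satisfies $2\le d\le2\eta n$. Both $\pi$ and
$\sigma$ permute these $d$ vertices, so the number of such $(\pi,\sigma)$ is at most
\[
\binom nd4^dd^{\,d_1+2d_2}\le(4e)^dn^{d_1+2d_2}.
\]
There are $2d_1+3d_2$ failed equations in all, so $\ell\le N-\frac14(1-2\eta)n(2d_1+3d_2)$. Hence
$(\ell/N)^k\le n^{-1.4d_1-2.1d_2}$.

Also $\ell=N+O(dn)$ and $\beta=N/2+O(dn)$, so $\beta k^2/\ell^2\le\lambda/2+\epsilon d$. By
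(\ref{eq:asym}) and (\ref{eq:fine}), these terms contribute at most
\[
U_k\sum_{d_1+d_2\ge2}(4e^{1+\epsilon})^{d_1+d_2}\,n^{-0.4d_1-0.1d_2}=o(U_k).
\]

\medskip\noindent{\bf The region near $(0,0,1)$.}
Let $i$ and $j\le\eta n$ refer to $\pi$, and suppose that $\sigma$ differs from $\pi$ at $d\le\eta n$
vertices. Then
\[
N_1=\tbinom j2+i,\qquad N_2\le\tbinom{j+d}2+i+d,\qquad N_3\le N-(1-\eta)dn .
\]
It follows that $4\ell\le2N+2j^2+2i-(1-3\eta)dn$, and so
\[
(2\ell/N)^k\le n^{-1.4d}\exp(kj^2/N+\epsilon i).
\]
Also $\ell=N/2+O(n(j+d+1))$, and (\ref{eq:beta}) gives $\beta=\frac5{16}N+O(n(i+j+d+1))$. Hence
$\beta k^2/\ell^2\le\frac54\lambda+\epsilon(i+j+d+1)$. By (\ref{eq:asym}),
\[
\frac{(N/2)^k}{k!}e^{5\lambda/4}\sim\frac{U_k^2}{n!\,R_k}.
\]
Therefore (\ref{eq:fine}) becomes
\[
W(\pi,\sigma)\le\frac{U_k^2}{n!\,R_k}\;n^{-1.3d}\exp\big(kj^2/N+\epsilon(i+j+1)\big).
\]
The sum of $n^{-1.3d}$ over $\sigma$ is $1+o(1)$. Summing over $\pi$ by Lemma \ref{lem:perm}, we find that
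this region contributes at most $(1+o(1))U_k^2/R_k$. This proves (\ref{eq:goal}), and with it
(\ref{eq:lower}).

\subsubsection{Conclusion of the proof}

By Section \ref{sec:large} we may assume $k\le100n\log n$. From (\ref{eq:asym}),
\begin{align*}
\log_2\Big(R_k\Big/\binom Nk\Big)&=k-\log_2n!+\frac{k^2}{4N\log2}+o(1)=(1+o(1))(k-k_0)+o(1),\\
\log_2(R_k/U_k)&=k-\log_2n!-\frac{3k^2}{4N\log2}+o(1)=(1+o(1))(k-k_1)+o(1),
\end{align*}
the second line for $k\ge n$. Also $\binom Nk=o(U_k)$ whenever $k/n\to\infty$. Every assertion of Theorem
\ref{thm:main} now follows from (\ref{eq:upper}), (\ref{eq:lower}) and $\binom Nk\le V_k\le U_k$. $\qed$

\subsection{Proof of Theorem \ref{thm:table} \label{sec:table}}

For part {\bf a)}, fix the value $k$ of $|X|+|Y|$. On a disagreement class, $|X|-|Y|$ is distributed as a
sum of $\Delta$ independent fair signs. So $\overline S$ is a function $\phi_k(\Delta)$. The possible values
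of $\Delta$ are the integers of the same parity as $k$ between $0$ and $\min\{k,2N-k\}$, and the absolute
value of $|X|-|Y|$ has the same possible values.

We seek $T$ as a function of $k$ and this absolute value. The equations $\overline T=\phi_k(\Delta)$ form a
triangular system with nonzero diagonal, because the absolute value is at most $\Delta$ and equals $\Delta$
with positive probability. Solving the system for each $k$ gives an unbiased estimator, by
(\ref{eq:source}).

For part {\bf b)}, let $T_0:=(|X|-|Y|)^2$, which is unbiased by Example \ref{ex:first}. Put
$\delta_e:=\Pry(X_e\ne Y_e)\in[0,\frac12]$. Expanding the square gives
\[
\Var(T_0)=\sum_e\delta_e(1-\delta_e)+2\sum_{e\ne e'}\delta_e\delta_{e'},
\]
where the first sum is $\Var(\Delta)$ and the second is over ordered pairs. Both sums are largest at
$\theta_0$, where $\Var(\Delta)=N/4$ and $\Var(T_0)=N(2N-1)/4$.

The statistic $S:=(|X|+|Y|)^2-4N|X\cap Y|$ is balanced. The average of $|X\cap\pi Y|$ over $\pi$ is
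$|X||Y|/N$, so $T_0=\A S/n!$. Any other alignment-free unbiased estimator is $T_0+D$, where $D\ne0$,
$\A D=n!D$ and $\B D=0$. Then $\langle T_0,D\rangle=\langle S,D\rangle=0$. So the variance of $T_0+D$ at
$\theta_0$ strictly exceeds $N(2N-1)/4$. $\qed$

\subsection{Proof of Theorem \ref{thm:sub} \label{sec:sub}}

Suppose that $T$ is an alignment-free unbiased estimator. The number of copies of $F$ in $X\cap Y$ is
balanced, so by (\ref{eq:source}) it equals $\overline T$. This remains true if we average $T$ over
simultaneous relabelings of the two graphs, and then over their exchange. We may thus assume that $T$ is a
symmetric function of the two isomorphism types.

In this proof we name each graph by its set of {\em missing} edges. Let $\phi(H)$ be the number of copies of
$F$ in the graph that is missing $H$. Let $E$ be one edge, $C$ two adjacent edges, $M$ two disjoint edges,
$P$ a path with three edges, and $Q$ the disjoint union of $C$ and $E$. The classes without disagreements
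give $T(C,C)=\phi(C)$ and $T(M,M)=\phi(M)$.

Now take a class in which one edge of $P$, or of $Q$, is missing from both graphs, its other two edges are
disagreements, and nothing else is missing. Up to symmetry there are two choices of that edge in $P$ and two
in $Q$. Averaging $T$ over the four points of each class gives
\begin{align*}
T(P,E)+T(C,C)&=2\phi(P)=T(P,E)+T(C,M),\\
T(Q,E)+T(C,M)&=2\phi(Q)=T(Q,E)+T(M,M).
\end{align*}
Hence $\phi(C)=\phi(M)$. By inclusion-exclusion, as many copies of $F$ in the complete graph contain a given
$C$ as contain a given $M$.

If $F$ has $v$ vertices and contains two adjacent edges, these numbers are $\Theta(n^{v-3})$ and
$O(n^{v-4})$. If $F$ is a matching, the first is zero and the second is positive. Either way we have a
contradiction for large $n$. $\qed$

\section{Summary and future directions}

Without the alignment, the space of unbiasedly estimable functions keeps all but an exponentially small
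fraction of its dimension. Degree by degree, the value of the unaligned graph rises from asymptotically
nothing to that of an aligned graph between the explicit degrees $k_0$ and $k_1$. The expected alignment
strength remains estimable, and expected counts of common subgraphs larger than an edge do not.

Three questions remain. Theorem \ref{thm:total} places the exponential rate of the lost fraction between
$7/27$ and $7/12$, and we do not know its value. Theorem \ref{thm:main} determines $V_k$ only to within a
factor $2+o(1)$ when $k$ is within a bounded distance of $k_0$ or $k_1$. Finally, our lower bounds on
variance are attained at independent graphs, where matching is impossible. It would be interesting to know
whether an alignment-free estimator of $\e(\Delta)$ can be unbiased on the whole model and yet nearly as
accurate as $\Delta$ at the parameters where graph matching succeeds.

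\end{document}
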